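\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\I}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\arsinh}{arsinh}

\title[How much clipping does Hamiltonian descent need?]{How much clipping does stochastic Hamiltonian descent need? An integral test for radial kinetic energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

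\begin{document}

\begin{abstract}
Stochastic Hamiltonian descent is a momentum method in which the gradient of a smooth, convex, coercive kinetic energy $\varphi$ clips the velocity. Williamson and Stillfjord proved almost sure convergence on coercive $(L_0,L_1)$-smooth objectives when $\nabla\varphi$ is bounded. We determine how far boundedness can be relaxed for radial $\varphi$, in terms of the speed $v(|p|)=|\nabla\varphi(p)|$. The noise is unbiased, with variance growing at most linearly in the objective. We prove that: a) the method converges for all such objectives and all step sizes in $\ell^2\setminus\ell^1$ if and only if $\int^\infty \mathrm{d}r/(r\,v(r)^2)=\infty$; b) for step sizes of order $k^{-a}$, $1/2<a\le1$, it converges if $v(r)=o((\log r)^a)$ and can diverge in the plane if $v(r)\gtrsim(\log r)^a$; c) if $v(r)\asymp(\log r)^\beta$ with $a<\beta\le1$, it can diverge even on a strongly convex objective, in every dimension $d\ge200(\beta-a)^{-2}$. All counterexamples use exact gradients, and no example as in c) exists in dimension one.
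\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Consider the problem of minimizing a differentiable function $F:\R^d\to\R$, given unbiased estimates $\nabla f(q,\xi)$ of its gradient. Williamson and Stillfjord \cite{WS} study the \emph{stochastic Hamiltonian descent} schemes
\begin{equation}\label{eq:scheme}
\begin{split}
p_{k+1}&=p_k-\alpha_k\nabla f(q_k,\xi_k)-\alpha_k\gamma\nabla\varphi(p_k),\\
q_{k+1}&=q_k+\alpha_k\nabla\varphi(p_{k+1}),
\end{split}
\end{equation}
where $p_0=0$ and $\gamma>0$. They discretize the damped motion of a particle with potential energy $F$ and kinetic energy $\varphi$:
\begin{equation}\label{eq:ode}
\dot p=-\nabla F(q)-\gamma\nabla\varphi(p),\qquad \dot q=\nabla\varphi(p).
\end{equation}
The choice $\varphi(p)=|p|^2/2$ gives SGD with momentum, and $\varphi(p)=\sqrt{1+|p|^2}$ gives soft clipping. Throughout, $|\cdot|$ is the Euclidean norm.

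The convergence theorem of \cite{WS} needs no tuning. Any step sizes in $\ell^2\setminus\ell^1$ work, whatever the smoothness constants and the starting point. If $\nabla F$ is Lipschitz continuous, no clipping is needed either. If $F$ is only $(L_0,L_1)$-smooth, the theorem requires $\nabla\varphi$ to be bounded.

There is a wide range between bounded and linear $\nabla\varphi$, and it contains a natural candidate. An $(L_0,L_1)$-smooth function grows at most exponentially, the model case being $\cosh|q|$. The design principle of Maddison et al.\ \cite{Maddison} is to match $\varphi$ to the convex conjugate of $F$. For $\cosh|q|$ this gives \emph{logarithmic clipping},
\begin{equation}\label{eq:arsinh}
\nabla\varphi(p)=\arsinh(|p|)\,\frac{p}{|p|}.
\end{equation}
We locate the point in this range at which the theorem of \cite{WS} stops being true. It lies strictly between bounded and logarithmic growth.

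\subsection{Speed, energy and discretization error}
Define the \emph{speed}
\[
v(r)=\max_{|p|\le r}|\nabla\varphi(p)|.
\]
The following informal picture explains the thresholds. The flow \eqref{eq:ode} never gains energy, but the scheme can. On an $(L_0,L_1)$-smooth function, a step of length $h$ may increase the logarithm $u$ of the energy by about $\min\{h,h^2\}$. More energy permits a longer step, $h\approx\alpha_kv(e^u)$. This feedback is described by $\Delta u\approx\alpha_k^2v(e^u)^2$, so the question is whether $\dot u=v(e^u)^2$ explodes within the finite time $\sum_k\alpha_k^2$. It cannot do so if
\begin{equation}\label{eq:test}
\int^\infty\frac{\mathrm{d}r}{r\,v(r)^2}=\infty.
\end{equation}

Convexity seems to prevent the worst case when the step sizes are regular. On a convex function the particle gains energy when it bounces off a steep wall, and on the line it must then cross an ever wider valley before the next bounce. We show that in high dimension almost all of this protection is lost.

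\section{Contributions}
All objectives below are coercive and $(L_0,L_1)$-smooth, and the full assumptions are in Section~\ref{sec:setting}. The counterexamples concern radial $\varphi$ and use exact gradients.
\begin{itemize}
\item Condition \eqref{eq:test} is sufficient for almost sure convergence with all step sizes in $\ell^2\setminus\ell^1$. For radial $\varphi$ it is also necessary (Theorem~\ref{thm:test}). Thus a speed of order $\sqrt{\log r\,\log\log r}$ is admissible, and one of order $\sqrt{\log r}\,\log\log r$ is not.
\item For step sizes of order $k^{-a}$, $1/2<a\le1$, the critical speed is $(\log r)^a$ in every dimension $d\ge2$. The critical speed itself fails (Theorem~\ref{thm:power}).
\item For $1/2<a<1$, strong convexity does not improve this exponent uniformly in the dimension. Every speed of order $(\log r)^\beta$, $a<\beta\le1$, fails on a strongly convex function once $d\ge200(\beta-a)^{-2}$ (Theorem~\ref{thm:convex}). This includes \eqref{eq:arsinh}.
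\item For convex functions on the line and exact gradients, the critical exponent is $1$ for every $a\in(1/2,1]$ (Proposition~\ref{prop:line}).
\end{itemize}
The third item is the main construction of the paper.

\section{Outline}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:analysis} states the assumptions, the theorems and the main lemmas, and Section~\ref{sec:conclusions} concludes. The proofs are in Appendix~\ref{app:analysis}, and they use three lemmas on $(L_0,L_1)$-smoothness from Appendix~\ref{app:aux}.

\section{Related works}\label{sec:related}

\subsection{Hamiltonian dynamics and nonlinear preconditioning}
Maddison et al.\ \cite{Maddison} use the friction term $\gamma p$ and suitably chosen constant step sizes. They prove linear convergence when $\varphi$ is matched to a convex $F$, and lower bounds on the rate for mismatched power functions. Preconditioners such as \eqref{eq:arsinh} are applied directly to the gradient, under generalized smoothness, by Oikonomidis et al.\ \cite{Oikonomidis}. In these works the step size is adapted to the objective, so our counterexamples do not conflict with them.

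\subsection{Almost sure convergence}
The closest result is the main theorem of \cite{WS}. We follow it in using the Hamiltonian as a Lyapunov function, but replace its linear almost-supermartingale inequality by a nonlinear pathwise one. That inequality is solved by a discrete form of Bihari's argument \cite{Bihari}. Mukherjee and Liu \cite{ML} prove almost sure convergence for heavy-ball and Nesterov iterations driven by clipped, noisy gradients. For stochastic gradient methods, stationarity without a hypothesis on the critical values goes back at least to \cite{BT}. We know of no earlier result that identifies the admissible growth of $\nabla\varphi$ in \eqref{eq:scheme}.

\subsection{Negative results under $(L_0,L_1)$-smoothness}
The smoothness condition is due to Zhang et al.\ \cite{ZHSJ}, and we use the first-order form from \cite{ZJFW}. Wang et al.\ \cite{Wang} show that unclipped SGD with momentum can fail to converge in expectation under noise of bounded variance. Faw et al.\ \cite{Faw} show that several clipped and normalized methods can fail under multiplicative noise. H\"ubler et al.\ \cite{Hubler} prove that untuned normalized momentum converges, at a cost exponential in $L_1$. Their lower bound already exploits the exponential gain from one step longer than $1/L_1$. With unbounded speed, such gains can sustain themselves forever. Patel and Berahas \cite{PB} construct divergent gradient descent trajectories with diminishing steps in the larger class of functions with locally Lipschitz gradient.

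\subsection{Convex counterexamples}
Goujaud et al.\ \cite{GTD} make the heavy-ball method with constant parameters cycle over roots of unity. Their objective is built from the distance to a convex hull, and we borrow both ingredients. Last-iterate lower bounds for the subgradient method use fresh coordinates to make a convex function increase along the iterates \cite{Harvey,Beretta}. We need infinitely many increases in a fixed dimension, so our coordinates must be reused. For this we use the classical fact that any two vertices of a cyclic polytope in $\R^4$ span an edge \cite{Gale}, and we prove the quantitative special case that we need.

\section{Analysis}\label{sec:analysis}

\subsection{Brief overview}
The convergence results follow from one scalar recursion for the logarithm of the energy. The two main counterexamples prescribe a trajectory and then build an objective around it. Without convexity, it is enough to twist $\cosh(L|q|)$ near each iterate. With convexity, the steps are to
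\begin{enumerate}[label=\roman*)]
\item construct an infinite polygonal path whose edges are short on average, and each of whose edges starts out towards all earlier vertices;
\item place a steep convex wall at each vertex, so that the particle bounces along the path and gains energy at every bounce;
\item verify that the sum of the walls is $(L_0,L_1)$-smooth.
\end{enumerate}

\subsection{Setting}\label{sec:setting}
The variables $\xi_k$ are independent and identically distributed, and $q_0$ is deterministic. The friction $\gamma>0$ is arbitrary. We write $x\asymp y$ if $x/y$ lies between two positive constants. Growth conditions on $v(r)$ refer to $r\to\infty$.

\begin{assumption}[Objective]\label{ass:F}
The function $F$ is differentiable and coercive, with minimum $F_*$. There are $L_0,L_1>0$ such that
\[
|\nabla F(y)-\nabla F(x)|\le\bigl(L_0+L_1|\nabla F(x)|\bigr)|y-x|\qquad\text{whenever }|y-x|\le1/L_1.
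\]
\end{assumption}

\begin{assumption}[Kinetic energy]\label{ass:phi}
The function $\varphi$ is convex and coercive, and $\nabla\varphi$ is $\lambda$-Lipschitz. We normalize $\min\varphi=0$.
\end{assumption}

We call $\varphi$ \emph{radial} if it depends only on $|p|$. In that case $\nabla\varphi(p)=v(|p|)p/|p|$ and $v(r)\le\lambda r$.

\begin{assumption}[Noise]\label{ass:noise}
For some $\sigma\ge0$ and all $x$, we have $\E[\nabla f(x,\xi)]=\nabla F(x)$ and
\[
\E\bigl[|\nabla f(x,\xi)-\nabla F(x)|^2\bigr]\le\sigma^2\bigl(1+F(x)-F_*\bigr).
\]
\end{assumption}

\begin{assumption}[Step sizes]\label{ass:steps}
The step sizes are deterministic and positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:noise} covers both $(L_0,L_1)$-smooth settings of \cite{WS}. For the finite-sum setting, see the proof of the last lemma in Appendix~B there. We do not need the hypothesis in \cite{WS} that the critical values of $F$ are locally finite.
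\end{remark}

\begin{definition}
The scheme \emph{converges} if, almost surely, $(p_k,q_k)$ is bounded and $\nabla F(q_k)\to0$. It \emph{diverges on $F$} if, with exact gradients and some $q_0$, both $q_k$ and $\nabla F(q_k)$ are unbounded.
\end{definition}

Convergence implies that $q_k$ approaches the set of stationary points. If these are isolated, then $q_k$ tends to one of them, because $q_{k+1}-q_k\to0$. This is the conclusion of the main theorem of \cite{WS}.

\subsection{Results and outline of proof}
Assumption~\ref{ass:phi} is in force in all statements.

\begin{theorem}[Integral test]\label{thm:test}\leavevmode
\begin{enumerate}[label=\alph*)]
\item If \eqref{eq:test} holds, the scheme converges under Assumptions~\ref{ass:F}, \ref{ass:noise} and~\ref{ass:steps}.
\item Suppose that $\varphi$ is radial and that \eqref{eq:test} fails. Then, for some step sizes satisfying Assumption~\ref{ass:steps}, the scheme diverges on $F(q)=\cosh|q|$.
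\item If in addition $d\ge2$, then for some non-increasing step sizes satisfying Assumption~\ref{ass:steps}, it diverges on a $C^\infty$ function that satisfies Assumption~\ref{ass:F} and has only one stationary point.
\end{enumerate}
\end{theorem}

The step sizes in part b) are irregular. In the remaining results, the step sizes are any prescribed sequence with
\begin{equation}\label{eq:power}
\alpha_k\asymp(k+1)^{-a},\qquad 1/2<a\le1.
\end{equation}

\begin{theorem}[Power-law step sizes]\label{thm:power}
Assume \eqref{eq:power}.
\begin{enumerate}[label=\alph*)]
\item If $v(r)=o((\log r)^a)$, the scheme converges under Assumptions~\ref{ass:F} and~\ref{ass:noise}.
\item If $\varphi$ is radial, $d\ge2$ and $\liminf_{r\to\infty}v(r)/(\log r)^a>0$, it diverges on a $C^\infty$ function that satisfies Assumption~\ref{ass:F} and has only one stationary point.
\end{enumerate}
\end{theorem}

\begin{theorem}[Strongly convex counterexample]\label{thm:convex}
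Assume \eqref{eq:power}, and let $\varphi$ be radial with $v(r)\asymp(\log r)^\beta$, where $a<\beta\le1$. If $d\ge200(\beta-a)^{-2}$, the scheme diverges on a $1$-strongly convex function that satisfies Assumption~\ref{ass:F}.
\end{theorem}

\begin{proposition}[Convex functions on the line]\label{prop:line}
Assume \eqref{eq:power}. Let $d=1$, let $\varphi$ be even and let the gradients be exact. If $v(r)=O(\log r)$, the scheme converges for every convex $F$ satisfying Assumption~\ref{ass:F}. If $v(r)\asymp(\log r)^\beta$ with $\beta>1$, it diverges on $\cosh q$.
\end{proposition}

\begin{remark}
The objectives in Theorems~\ref{thm:test}c), \ref{thm:power}b) and~\ref{thm:convex}, and hence their constants $L_0,L_1$, depend on $\varphi$, $\gamma$ and the step sizes. These examples rule out guarantees that hold without tuning, like that of \cite{WS}. They make no claim about step sizes chosen with knowledge of $L_0$, $L_1$ and $q_0$.
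\end{remark}

\begin{remark}
Momentum is essential in Theorem~\ref{thm:convex}. Consider instead the iteration $q_{k+1}=q_k-\alpha_k\nabla\varphi(\nabla F(q_k))$, with $\varphi$ radial and $v(r)=O(\log r)$. Let $F$ be convex with minimizer $q_*$, and let it satisfy Assumption~\ref{ass:F}. Then $\ip{\nabla\varphi(\nabla F(q))}{q-q_*}\ge0$, and $v(|\nabla F(q)|)\le C(1+|q-q_*|)$ by Lemma~\ref{lem:smooth}. Each step therefore multiplies $1+|q_k-q_*|^2$ by at most $1+C\alpha_k^2$, and the iterates are bounded in every dimension.
\end{remark}

The convergence statements rest on two lemmas about the energy
\[
E_k=1+F(q_k)-F_*+\varphi(p_k).
\]

\begin{lemma}[Energy recursion]\label{lem:energy}
Under Assumptions~\ref{ass:F}--\ref{ass:steps}, there almost surely exist a finite $C$ and a sequence $u_k\ge1$ such that $E_k\le e^{u_k}$, $\inf_kv(e^{u_k})>0$ and, for all large $k$,
\begin{equation}\label{eq:recursion}
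u_{k+1}-u_k\le C\min\bigl\{\alpha_kv(e^{u_k}),\ \alpha_k^2v(e^{u_k})^2\bigr\}.
\end{equation}
\end{lemma}

\begin{lemma}[Bounded energy suffices]\label{lem:stationary}
Under Assumptions~\ref{ass:F}--\ref{ass:steps}, $\nabla F(q_k)\to0$ almost surely on the event $\{\sup_kE_k<\infty\}$.
\end{lemma}

The non-convex counterexamples follow from the next lemma.

\begin{lemma}[Runaway]\label{lem:twist}
Let $\varphi$ be radial and $d\ge2$. Suppose that $\inf_k\alpha_kv(e^{B(k+1)})>0$ for some $B>0$. Then the scheme diverges on a $C^\infty$ function that satisfies Assumption~\ref{ass:F} and has only one stationary point.
\end{lemma}

The geometric core of Theorem~\ref{thm:convex} is the following path. Its $j$th edge has length $t_j$ and direction $e_j$.

\begin{lemma}[A path that always turns back]\label{lem:path}
Let $0<\delta<1$ and $d\ge18+24/\delta$. There are unit vectors $e_1,e_2,\ldots\in\R^d$, lengths $t_j\ge1$ and constants $c,C>0$ such that
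\begin{align}
\sum_{l=1}^jt_l&\le Cj^{1+\delta}&&(j\ge1),\label{eq:P1}\\
-\sum_{l=i}^{j-1}t_l\ip{e_j}{e_l}&\ge cj^{-\delta}\sum_{l=i}^{j-1}t_l&&(1\le i<j).\label{eq:P2}
\end{align}
\end{lemma}

The left side of \eqref{eq:P2} equals $\ip{e_j}{x_i-x_j}$, where $x_j$ is the initial vertex of edge $j$. A wall at $x_j$ that pushes in the direction $e_j$ therefore has the whole past on its inner side, as convexity requires. By \eqref{eq:P1}, the bounces are almost as frequent as they can be.

\section{Conclusions}\label{sec:conclusions}
For coercive $(L_0,L_1)$-smooth objectives, the bounded velocity in \cite{WS} can be replaced by the integral condition \eqref{eq:test}. For radial kinetic energies it cannot be replaced by anything weaker. Step sizes of order $k^{-a}$ move the threshold to $(\log r)^a$ when $d\ge2$, and for $a<1$ strong convexity gives no better exponent that is valid in all dimensions. We have not determined the convex threshold in a fixed dimension $d\ge2$, nor whether \eqref{eq:test} is necessary for every non-radial $\varphi$.

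\appendix

\section{Analysis}\label{app:analysis}
The positive constants $c,C$ may change from line to line. In Section~\ref{app:conv} they may depend on the sample path. We write $\Ball$ for the closed unit ball, and
\[
V_k=\nabla\varphi(p_k),\qquad \nu_k=\nabla f(q_k,\xi_k)-\nabla F(q_k),\qquad h_k=|q_{k+1}-q_k|.
\]

\subsection{Almost sure convergence}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
A convex function with $\lambda$-Lipschitz gradient satisfies
\[
\varphi(x)\ge\varphi(y)+\ip{\nabla\varphi(y)}{x-y}+\tfrac1{2\lambda}|\nabla\varphi(x)-\nabla\varphi(y)|^2,
\]
see \cite[Theorem~2.1.5]{Nesterov}. Taking $y$ to be a minimizer gives $|V_k|^2\le2\lambda E_k$. Taking $x=p_k$ and $y=p_{k+1}$, and then using Young's inequality, gives
\begin{equation}\label{eq:kinetic}
\begin{split}
\varphi(p_{k+1})-\varphi(p_k)&+\ip{\nabla F(q_k)}{q_{k+1}-q_k}\\
&\le-\alpha_k\ip{V_{k+1}}{\nu_k+\gamma V_k}-\tfrac1{2\lambda}|V_{k+1}-V_k|^2\\
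&\le-\gamma\alpha_k|V_k|^2+E_k\varepsilon_k,
\end{split}
\end{equation}
where
\[
\varepsilon_k=-\frac{\alpha_k\ip{V_k}{\nu_k}}{E_k}+\frac{\lambda\alpha_k^2|\nu_k+\gamma V_k|^2}{2E_k}.
\]
By Assumption~\ref{ass:noise}, the first term is a martingale difference with second moment at most $2\lambda\sigma^2\alpha_k^2$. The second is non-negative and has expectation $O(\alpha_k^2)$. Hence $\sum_k\varepsilon_k$ converges almost surely. In the same way, $\sum_k\alpha_k^2|\nu_k|^2/E_k<\infty$ almost surely. Fix a sample path with both properties.

Put $\vartheta(h)=e^{L_1h}-1-L_1h$. By \eqref{eq:kinetic} and Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:energy}
E_{k+1}\le E_k\bigl(1+\varepsilon_k+C\vartheta(h_k)\bigr)-\gamma\alpha_k|V_k|^2.
\end{equation}
For large $k$ we have $\varepsilon_k\ge-1/2$, so the factor multiplying $E_k$ is at most $(1+\varepsilon_k)(1+2C\vartheta(h_k))$. The function $\log(1+2C\vartheta(h))$ is $O(h^2)$ at zero and $O(h)$ at infinity. Therefore
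\begin{equation}\label{eq:logE}
\log E_{k+1}-\log E_k\le\varepsilon_k+C\min\{h_k,h_k^2\}.
\end{equation}

A convex coercive function grows at least linearly, so $|p_k|\le CE_k$. The quantities $|\nabla F(q_k)|$, $|V_k|$ and $\alpha_k|\nu_k|$ are also $O(E_k)$. Thus there is $C_1\ge1$ with $|p_{k+1}|\le C_1E_k$, and
\begin{equation}\label{eq:h}
h_k\le\alpha_kv(C_1E_k).
\end{equation}
Set $u_k=\log E_k-\sum_{i<k}\varepsilon_i+C_2$. For $C_2$ large enough we have $u_k\ge1$ and $e^{u_k}\ge C_1E_k$ for all $k$, and $\inf_kv(e^{u_k})>0$. Now \eqref{eq:logE} and \eqref{eq:h} give \eqref{eq:recursion}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stationary}]
Stop the series $\sum_k\alpha_k\nu_k$ and $\sum_k\alpha_k\ip{V_k}{\nu_k}$ when $E_k$ first exceeds a given integer. The stopped series are $L^2$-bounded martingales. Hence both series converge almost surely on $\{\sup_kE_k<\infty\}$. On this event the iterates are bounded, $h_k\le C\alpha_k$, and $\sum_k\alpha_k^2|\nu_k|^2<\infty$ almost surely. So $\sum_kE_k\varepsilon_k$ converges, and summing \eqref{eq:energy} gives $\sum_k\alpha_k|V_k|^2<\infty$. Since $|V_{k+1}-V_k|\le C\alpha_k(1+|\nu_k|)$ is square summable, also $\sum_k\alpha_k|V_{k+1}|^2<\infty$.

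Fix $T>0$, and let $n=n(m)$ be the first index with $\sum_{k=m}^{n-1}\alpha_k\ge T$. By the Cauchy--Schwarz inequality,
\[
\sum_{k=m}^{n-1}\alpha_k\bigl(|V_k|+|V_{k+1}|\bigr)\to0\qquad(m\to\infty).
\]
In particular, $\max_{m\le k\le n}|q_k-q_m|\to0$. Summing the first line of \eqref{eq:scheme} now yields $p_n-p_m=-T\nabla F(q_m)+o(1)$. Thus $\limsup_m|\nabla F(q_m)|\le2T^{-1}\sup_k|p_k|$, and $T$ is arbitrary.
\end{proof}

By Lemma~\ref{lem:stationary}, it remains in both convergence theorems to bound $u_k$.

\begin{proof}[Proof of Theorem~\ref{thm:test}a)]
Let $u_*=\inf_ku_k$ and $\Psi(u)=\int_{u_*}^uv(e^s)^{-2}\,\mathrm{d}s$. Since $v$ is non-decreasing, $\Psi$ is concave. So \eqref{eq:recursion} gives $\Psi(u_{k+1})\le\Psi(u_k)+C\alpha_k^2$ for large $k$. By \eqref{eq:test}, $\Psi(u)\to\infty$ as $u\to\infty$. Hence $u_k$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}a)]
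Suppose that $u_k$ is unbounded. We have $v(e^u)\le Cu^a$ for $u\ge1$, and $-u^{1-2a}$ is concave and increasing. The second bound in \eqref{eq:recursion} therefore gives
\[
u_k^{1-2a}-u_{k+1}^{1-2a}\le Ck^{-2a}.
\]
Sum from $m$ to $n-1$, and let $n\to\infty$ along a subsequence with $u_n\to\infty$. This gives $u_m^{1-2a}\le Cm^{1-2a}$, that is, $u_m\ge cm$ for all large $m$. Since $a\le1$, the first bound in \eqref{eq:recursion} then gives
\[
u_{k+1}-u_k\le o(1)\,(u_k/k)^a\le o(1)\,u_k/k.
\]
This forces $u_k=O(k^{1/2})$, a contradiction.
\end{proof}

\subsection{Divergence on the hyperbolic cosine}
The Hessian of $\cosh|q|$ has norm at most $\cosh|q|\le1+\sinh|q|$. This function thus satisfies Assumption~\ref{ass:F}, by Lemma~\ref{lem:local}.

\begin{proof}[Proof of Theorem~\ref{thm:test}b)]
The iterates stay on a line through the origin, so we may take $d=1$. Let $Z_j=4^jZ_0$ with $Z_0$ large, and choose $q_0$ with $\cosh q_0=Z_0$. We define the step sizes in rounds $j=0,1,\ldots$. Round $j$ starts from a state with $|p|\le1$ and $Z:=\cosh q\ge Z_j$.

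First take one step of size
\[
\bar\alpha_j=\max\bigl\{(j+1)^{-1},\ 64/v(\sqrt{Z_j})\bigr\},
\]
and call the new state $(p^+,q^+)$. If $Z_0$ is large, then
\[
|p^+|\ge\bar\alpha_j(Z-1-\gamma\lambda)-1\ge\bar\alpha_jZ/2\ge2\sqrt{Z_j}.
\]
Hence $\varphi(p^+)\ge\frac12|p^+|\,v(\frac12|p^+|)\ge16Z$. So $H:=\cosh q^++\varphi(p^+)\ge16Z$.

Next consider the solution of \eqref{eq:ode} starting at $(p^+,q^+)$, say with $p^+>0$. While $p>0$, the position is non-decreasing and $|q|\le\log(2H)$. Since $\varphi'(p)^2\le2\lambda H$, the energy lost in this time is
\[
\gamma\int\varphi'(p)\,\mathrm{d}q\le2\gamma\sqrt{2\lambda H}\log(2H)\le H/2,
\]
provided $Z_0$ is large.

The momentum must reach zero. Otherwise $q$ has a limit and $\int_0^\infty\varphi'(p)\,\mathrm{d}t<\infty$. As $p$ is bounded, the equation for $\dot p$ forces this limit to be $0$. Then eventually $\varphi(p)\ge H/2-2\ge1$, so $\varphi'(p)$ stays away from zero, a contradiction. When $p$ first reaches zero, $\cosh q\ge H/2\ge8Z$.

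The scheme is a consistent one-step method for the locally Lipschitz system \eqref{eq:ode}. Divide the time interval just considered into sufficiently many equal steps. Their squares then sum to at most $2^{-j}$, and the scheme ends in a state with $|p|\le1$ and $\cosh q\ge4Z\ge Z_{j+1}$. This completes the round.

Clearly $\sum_j\bar\alpha_j=\infty$. Since \eqref{eq:test} fails and $v$ is monotone, $\sum_jv(2^j\sqrt{Z_0})^{-2}<\infty$. Thus Assumption~\ref{ass:steps} holds.
\end{proof}

\subsection{Divergence on a twisted objective}

\begin{proof}[Proof of Lemma~\ref{lem:twist}]
Choose $\rho>0$ with $\alpha_kv(e^{B(k+1)})\ge2\rho$ for all $k$. Since $v(r)\le\lambda r$, we have $1/\alpha_k\le Ce^{B(k+1)}$. For a parameter $L$, define real numbers by $x_0=2\rho$, $P_0=0$ and
\[
P_{k+1}=P_k+\alpha_k\bigl(L\sinh(Lx_k)-\gamma v(P_k)\bigr),\qquad x_{k+1}=x_k+\alpha_kv(P_{k+1}).
\]
We claim that, for $L$ large, $P_{k+1}\ge e^{B(k+1)}$ and hence $x_{k+1}\ge x_k+2\rho$ for all $k$.

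Suppose that this holds for the indices before $k$. Then $P_k\ge0$ and $x_k\ge2\rho(k+1)$. Moreover $v(P_k)\le x_k/\alpha_{k-1}$ if $k\ge1$, and $v(P_0)=0$. Therefore
\[
\gamma v(P_k)+e^{B(k+1)}/\alpha_k\le Ce^{Cx_k},
\]
with $C$ independent of $k$ and $L$. The claim follows if $L$ is so large that $L\sinh(Lx)\ge Ce^{Cx}$ for all $x\ge2\rho$.

Fix a unit vector $\mathbf e$, and let $R_\theta$ be the rotation by the angle $\theta$ in a fixed plane containing $\mathbf e$. Let $\theta(r)$ be smooth, equal to $\pi$ for $r\le\rho/3$ and to $0$ for $r\ge2\rho/3$. The open balls of radius $\rho$ around the points $x_k\mathbf e$ are disjoint. Define
\[
\Phi(x_k\mathbf e+y)=x_k\mathbf e+R_{\theta(|y|)}y\qquad(|y|<\rho),
\]
and let $\Phi$ be the identity elsewhere. Then $\Phi$ is a diffeomorphism, and $\Phi-\mathrm{id}$, $D\Phi$, $(D\Phi)^{-1}$ and $D^2\Phi$ are bounded.

Put $F_0(q)=\cosh(L|q|)$ and $F=F_0\circ\Phi$. This function is smooth and coercive, and it has only one stationary point. Furthermore,
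\[
\|\nabla^2F\|\le C\bigl(1+|(\nabla F_0)\circ\Phi|\bigr)\le C\bigl(1+|\nabla F|\bigr),
\]
so Assumption~\ref{ass:F} holds by Lemma~\ref{lem:local}. Finally, $\nabla F(x_k\mathbf e)=-L\sinh(Lx_k)\,\mathbf e$. The iterates from $q_0=x_0\mathbf e$ are thus $(p_k,q_k)=(P_k\mathbf e,x_k\mathbf e)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:test}c) and~\ref{thm:power}b)]
For Theorem~\ref{thm:test}c), choose $B>0$ with $v(e^B)>0$ and set
\[
\alpha_k=\max\bigl\{(k+1)^{-1},\ v(e^{B(k+1)})^{-1}\bigr\}.
\]
This sequence is non-increasing and not summable. It is square summable because \eqref{eq:test} fails, and Lemma~\ref{lem:twist} applies. In Theorem~\ref{thm:power}b), the hypothesis of the lemma holds for every large $B$.
\end{proof}

\subsection{Construction of the path}
For a polygon with vertices $x_0,\ldots,x_N$, let $e_j$ be the unit direction from $x_j$ to $x_{j+1}$. Let $\ell_j$ be the length of the polygon up to $x_j$, and put $\Lambda=\ell_N$. We call the polygon a \emph{$\kappa$-loop} if $x_N=x_0$, all edges have length at least $1$, and for every $j<N$,
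\begin{align}
\ip{e_j}{x_i-x_j}&\ge\kappa(\ell_j-\ell_i)&&(0\le i\le j),\label{eq:L1}\\
\ip{e_j}{x_i-x_j}&\ge-\kappa\Lambda&&(0\le i\le N).\label{eq:L2}
\end{align}
We refer to $\ip{e_j}{x_i-x_j}$ as the \emph{margin} of edge $j$ with respect to $x_i$. Longer loops will be obtained by attaching copies of a given loop to the vertices of the following star polygon.

\begin{lemma}\label{lem:star}
Let $b\ge41$ be odd. There are points $Y_n$ and unit vectors $\omega_n$ in $\R^4$, indexed by $n$ modulo $b$, such that $|Y_{n+1}-Y_n|\ge1$, $|Y_m-Y_n|\le5/2$ and
\begin{enumerate}[label=\roman*)]
\item $\ip{Y_{n+1}-Y_n}{Y_m-Y_n}\ge b^{-2}$ for $m\ne n$;
\item $\ip{\omega_n}{Y_{n+1}-Y_n}=0$, and $\ip{\omega_n}{Y_m-Y_n}\ge b^{-2}$ for $m\ne n,n+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=\pi/b$ and $\zeta=-e^{-\I\theta}$, a primitive $b$th root of unity. In $\mathbb C^2=\R^4$, put
\[
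Y_n=\bigl(\zeta^n,\tfrac14\zeta^{2n}\bigr),\qquad\omega_n=\bigl(0,-e^{-\I\theta}\zeta^{2n}\bigr).
\]
The bounds on the distances are immediate. By rotational symmetry we may take $n=0$.

For i), write $\zeta^m=e^{\I\psi}$ with $2\theta\le|\psi|\le\pi-\theta$. We use $|\sin(x/2)|\ge|x|/\pi$ for $|x|\le\pi$. The first complex coordinate contributes
\[
4\cos\frac\theta2\,\sin\frac\psi2\,\sin\frac{\psi+\theta}2\ge\frac{2\cos(\theta/2)}{\pi^2}\,\psi^2\ge\frac{\psi^2}6.
\]
The second contributes at least $-\frac1{16}\cdot2\theta\cdot2|\psi|\ge-\psi^2/8$. The sum is at least $\theta^2/6\ge b^{-2}$.

For ii), we compute $\ip{\omega_0}{Y_m-Y_0}=\frac14\bigl(\cos\theta-\cos((2m-1)\theta)\bigr)$. This vanishes for $m=1$. For $2\le m\le b-1$ it is at least $\frac14(\cos\theta-\cos3\theta)=\frac12\sin\theta\sin2\theta\ge4b^{-2}$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $b\ge41$ be odd and $0<\kappa\le b^{-6}$. Suppose that $\R^d$ contains a $\kappa$-loop with $N$ edges and length $\Lambda$. Then $\R^{d+4}$ contains a $(\kappa/20)$-loop with at least $(b-1)N$ edges and length at most $5b\Lambda$.
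\end{lemma}

\begin{proof}
Put $\mu=\sqrt{\kappa/2}$, so that $\kappa b^3/\sqrt2\le\mu\le b^{-3}$, and define
\[
X_{n,j}=\bigl(x_j,\ \Lambda Y_n+\mu\ell_j\omega_n\bigr)\in\R^d\times\R^4.
\]
For $0\le n\le b-2$, \emph{block $n$} consists of $X_{n,0},\ldots,X_{n,N}$. Block $b-1$ consists of $X_{b-1,0}$ alone. The new polygon visits the blocks in order and returns to $X_{0,0}$.

Within a block, all lengths are multiplied by $\sqrt{1+\mu^2}$. The edge leaving block $n$ is the vector $(0,\Lambda g_n)$, where
\[
g_n=Y_{n+1}-Y_n-\mu\omega_n\quad(n\le b-2),\qquad g_{b-1}=Y_0-Y_{b-1}.
\]
We have $1\le|g_n|\le3$, so the new length $\Lambda'$ lies in $[b\Lambda,5b\Lambda]$. It therefore suffices to prove three things:
\begin{enumerate}[label=\alph*)]
\item \eqref{eq:L1} holds with constant $\kappa/20$ when both vertices are in the same block;
\item margins with respect to earlier blocks are at least $\kappa b\Lambda/4$;
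\item all margins are at least $-2\kappa\Lambda$.
\end{enumerate}

\emph{Edges inside a block.} The edge from $X_{n,j}$, $j<N$, has direction $(e_j,\mu\omega_n)/\sqrt{1+\mu^2}$. Its margin with respect to $X_{m,i}$, multiplied by $\sqrt{1+\mu^2}$, is
\[
Q=\ip{e_j}{x_i-x_j}+\mu\Lambda\ip{\omega_n}{Y_m-Y_n}+\mu^2\bigl(\ell_i\ip{\omega_n}{\omega_m}-\ell_j\bigr).
\]
If $m=n$ and $i\le j$, then $Q\ge(\kappa-\mu^2)(\ell_j-\ell_i)$. This gives a) with constant $\kappa/4$. In general, \eqref{eq:L2} gives
\[
Q\ge-2\kappa\Lambda+\mu\Lambda\ip{\omega_n}{Y_m-Y_n},
\]
which proves c). If $m<n\le b-2$, then $m\ne n,n+1$ modulo $b$. Hence $Q\ge\kappa\Lambda(b/\sqrt2-2)\ge\kappa b\Lambda/2$, which proves b).

\emph{Edges leaving a block.} For $n\le b-2$ and a vertex of the same block,
\[
\ip{(0,g_n)}{X_{n,i}-X_{n,N}}=\mu^2(\Lambda-\ell_i).
\]
This gives a) with constant $\kappa/12$. For any $n$ and a vertex of any other block, Lemma~\ref{lem:star}~i) shows that the margin is at least
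\[
\frac{\Lambda}{|g_n|}\Bigl(b^{-2}-\tfrac52\mu-2\mu|g_n|\Bigr)\ge\frac\Lambda3\bigl(b^{-2}-9b^{-3}\bigr)\ge\frac{\Lambda}{6b^2}\ge\frac{\kappa b\Lambda}4.
\]
This proves b) and c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $R=3+\lceil6/\delta\rceil$. Since $4R+2\le18+24/\delta$, we may work in $\R^{4R+2}$. Constants may depend on $R$.

The polygon $0,1,0$ in $\R$ is a $b^{-6}$-loop. Applying Lemma~\ref{lem:step} $R$ times gives, for each odd $b\ge41$, a $\kappa$-loop in $\R^{4R+1}$ with
\begin{equation}\label{eq:loops}
\kappa=20^{-R}b^{-6},\qquad 2(b-1)^R\le N\le\Lambda\le2(5b)^R.
\end{equation}
With $\mu=\sqrt{\kappa/2}$ we have $\mu\Lambda\asymp b^{R-3}$.

We join such loops in stages. Before each stage we have a path of length $S$ ending at a vertex $z$, and the direction $\mathbf e$ of the next edge has been chosen. Initially $S=0$ and $\mathbf e$ is arbitrary. Take the smallest odd $b\ge41$ for which $\mu\Lambda\ge4S$. Then $b^{R-3}\le C(1+S)$. Place the corresponding loop in $\mathbf e^\perp$ with $x_0=0$, and put
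\[
z_j=z+(\Lambda-\mu\ell_j)\mathbf e+x_j\qquad(0\le j\le N).
\]
Append $z_0,\ldots,z_{N-1}$ to the path, and choose the direction of $z_N-z_{N-1}$ as the next direction. The total length is now at most $4\Lambda$.

The direction leaving $z_j$ is $(e_j-\mu\mathbf e)/\sqrt{1+\mu^2}$. For $i\le j$, and for any old vertex $x$,
\begin{align*}
\ip{e_j-\mu\mathbf e}{z_i-z_j}&\ge(\kappa-\mu^2)(\ell_j-\ell_i),\\
\ip{e_j-\mu\mathbf e}{x-z_j}&\ge-2S+\mu\Lambda+(\kappa-\mu^2)\ell_j\ge\mu\Lambda/2.
\end{align*}
As $\mu\ge\kappa$, the margin of each new direction with respect to any earlier vertex is at least $\kappa/16$ times the length of the path between the two vertices.

Now number the edges of the infinite path from $1$. Suppose that the direction or the length of edge $j$ is fixed at a stage other than the first. Let $N^-$ and $\Lambda^-$ belong to the preceding stage. Then $j\ge N^-$ and $S\le4\Lambda^-\le CN^-$, so $b^{R-3}\le Cj$. By \eqref{eq:loops}, this stage has
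\[
4\Lambda\le Cj^{1+3/(R-3)}\le Cj^{1+\delta},\qquad\kappa\ge cj^{-6/(R-3)}\ge cj^{-\delta}.
\]
This proves \eqref{eq:P1} and \eqref{eq:P2}. The first stage affects only the constants.
\end{proof}

\subsection{Divergence on a strongly convex objective}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
\emph{Step 1: parameters.} Put
\[
A=\frac a{1-a}>1,\qquad\delta=\frac{\beta-a}{8aA},\qquad\eta=(8A-3)\delta,\qquad B=3A+7.
\]
Direct computation gives
\begin{equation}\label{eq:exponents}
\beta-A(1+\eta-\beta)=3A\delta<\eta-\delta,\qquad\eta+\delta<1.
\end{equation}
Since $\beta-a\le1-a<1/2$, we have $\delta\ge(\beta-a)^2/8$ and $18+24/\delta\le200(\beta-a)^{-2}$. So we may take $e_j$ and $t_j$ from Lemma~\ref{lem:path}. With $\tau_k=\sum_{m<k}\alpha_m$, condition \eqref{eq:power} implies
\begin{equation}\label{eq:time}
\alpha_k\asymp(1+\tau_k)^{-A}.
\end{equation}

We shall choose first a large $K$, and then a small $w\in(0,1]$. Below, the constants $c,C$ do not depend on $K$, $w$ or any index, and neither does the required size of $K$. Set $P_0=1$ and, for $j\ge1$,
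\[
P_j=(Kj)^BP_{j-1},\qquad s_j=Kj^\eta t_j,\qquad w_j=wj^\delta,\qquad v_j=\bigl(j\log(Kj)\bigr)^\beta.
\]
These will be the momentum, the length, the wall thickness and the order of the speed of the $j$th flight. Since $\log P_j\asymp j\log(Kj)$, we have $v(r)\asymp v_j$ for $r\in[P_j/2,2P_j]$. Also $1\le v_j\le Kj^2$ and $s_j\le CKj^2$.

\emph{Step 2: the trajectory and the walls.} Start with $k_1=0$, $p_0=0$ and $q_0=-w_1e_1$. Put $\mathcal C_0=\{0\}$, $w_0=0$ and $G_0=1$. Suppose that the iterates up to index $k_j$ and the functions $W_1,\ldots,W_{j-1}$ are defined. Put
\[
y_j=q_{k_j},\qquad z_j=y_j+w_je_j,\qquad G_j=P_j/\alpha_{k_j}.
\]
Run the scheme from index $k_j$ with the gradient of $\frac12|x|^2+\sum_{i<j}W_i(x)$. In the first step only, add $-G_je_j$ to this gradient. Stop at the first index $k_{j+1}$ with $\sum_{k=k_j}^{k_{j+1}-1}h_k\ge s_j$. We call the indices $k_j\le k<k_{j+1}$ \emph{flight $j$}. Step 3 shows that it is finite. Then define
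\begin{gather}
\mathcal C_j=\conv\Bigl((\mathcal C_{j-1}+w_{j-1}\Ball)\cup\{z_j\}\cup\{q_k:k_j<k<k_{j+1}\}\Bigr),\notag\\
W_j(x)=\int_0^{\dist(x,\mathcal C_j)}G_{j-1}\sinh\bigl(M_j\min\{r,w_j\}\bigr)\,\mathrm{d}r,\label{eq:wall}
\end{gather}
where $M_j$ is determined by $\sinh(M_jw_j)=G_j/G_{j-1}$. Steps 3--5 use only the bound $|\nabla W_j|\le G_j$.

\emph{Step 3: the flights are almost straight.} We show by induction on $k$ that
\begin{equation}\label{eq:straight}
|p_{k+1}-P_je_j|\le(Kj)^{-3}P_j\qquad\text{for $k$ in flight $j$.}
\end{equation}
Assume this for all earlier steps, and write $J=Kj$. All earlier steps have speed between $c$ and $CKj^2$. Each flight so far therefore has length at most $CKj^2$. Consequently $\tau_{k+1}\le CJ^3$ and $|q_m|\le CJ^3$ for $m\le k$. By \eqref{eq:time},
\begin{equation}\label{eq:alpha}
1/\alpha_m\le CJ^{3A}\qquad(m\le k).
\end{equation}
Thus $\sum_{1\le i<j}G_i\le CJ^{3A}P_{j-1}$. Apart from the added term, the total force in flight $j$ up to step $k$, including friction, is therefore at most $CJ^{3A}P_{j-1}$. The added term changes the momentum by exactly $P_je_j$, and $|p_{k_j}|\le2P_{j-1}$. Hence
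\[
|p_{k+1}-P_je_j|\le CJ^{3A+3}P_{j-1}=CJ^{-4}P_j.
\]
This proves \eqref{eq:straight} for $K$ large.

It follows that every step of flight $j$ has length $h_k\asymp\alpha_kv_j$, and that its direction is within $2(Kj)^{-3}$ of $e_j$. The flight ends because $\sum_k\alpha_k=\infty$.

\emph{Step 4: the step lengths.} We claim that
\begin{equation}\label{eq:lengths}
cK^{-A}j^{2\delta}\le h_k\le Cj^{\eta-\delta}\log K\qquad\text{for $k$ in flight $j$.}
\end{equation}
For $j=1$, the upper bound follows from $v_1\le\log K$. For $j\ge2$ we have
\[
\tau_k\ge c\sum_{l<j}s_l/v_l\ge cKj^{1+\eta}/v_j.
\]
By \eqref{eq:time} and \eqref{eq:exponents},
\[
h_k\le Cv_j\tau_k^{-A}\le CK^{-A}j^{3A\delta}\bigl(\log(Kj)\bigr)^{\beta(1+A)}\le Cj^{\eta-\delta}.
\]
This proves the upper bound. In particular, for $K$ large, flight $l$ has length at most $2s_l$. Using \eqref{eq:P1} on dyadic ranges of $l$, and $1+\delta+\eta-\beta>0$, we obtain
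\[
1+\tau_k\le1+C\sum_{l\le j}\frac{s_l}{v_l}\le1+CK\sum_{l\le j}l^{\eta-\beta}t_l\le CKj^{1+\delta+\eta-\beta}.
\]
Hence $h_k\ge cK^{-A}j^{\beta-A(1+\delta+\eta-\beta)}=cK^{-A}j^{2A\delta}$, which gives the lower bound.

\emph{Step 5: the margins.} We show that, for some constant $c_1>0$,
\begin{equation}\label{eq:margin}
\ip{e_j}{q_k-y_j}\ge c_1K^{-A}j^\delta\max\{j-i,1\}
\end{equation}
whenever $k\ne k_j$ belongs to a flight $i\le j$.

For $i=j$, this follows from Step 3 and \eqref{eq:lengths}. For $i=j-1$, note that $-\ip{e_j}{e_{j-1}}\ge cj^{-\delta}$ by \eqref{eq:P2}. So for $K$ large, every step $m$ of flight $j-1$ satisfies $\ip{e_j}{q_m-q_{m+1}}\ge cj^{-\delta}h_m$. Summing over $k\le m<k_j$ and using \eqref{eq:lengths} gives \eqref{eq:margin}.

For the remaining flights, fix $j$ and put $a_l=t_l(-\ip{e_j}{e_l}-cj^{-\delta})$, with $c$ from \eqref{eq:P2}. All sums $\sum_{l=i}^{j-1}a_l$ are non-negative, and $l^\eta$ is increasing. Summation by parts gives $\sum_{l=i}^{j-1}l^\eta a_l\ge0$. Therefore, for all $i<j$,
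\[
-\sum_{l=i}^{j-1}s_l\ip{e_j}{e_l}\ge cKj^{-\delta}\sum_{l=i}^{j-1}l^\eta\ge cK(j-i)j^{\eta-\delta}.
\]
The errors in direction during flight $l$ displace the iterates by at most $4s_l(Kl)^{-3}\le C$. The length of the flight exceeds $s_l$ by at most one step. Hence
\[
|y_{l+1}-y_l-s_le_l|\le Cl^{\eta-\delta}\log K,
\]
and all iterates of flight $l$ lie within distance $C$ of the segment $[y_l,y_{l+1}]$. It follows that
\[
\ip{e_j}{y_i-y_j}\ge(cK-C\log K)(j-i)j^{\eta-\delta}\qquad(i<j).
\]
For $i\le j-2$, apply this to both $y_i$ and $y_{i+1}$. Since $\eta-\delta>\delta$, we get $\ip{e_j}{q_k-y_j}\ge(j-i)j^\delta$ for $K$ large. This proves \eqref{eq:margin}.

\emph{Step 6: the objective.} By \eqref{eq:power} and \eqref{eq:alpha},
\[
c(Kj)^B\le G_j/G_{j-1}\le C(Kj)^{B+3A}.
\]
Fix $K$ so large that the previous steps apply and $G_j\ge2G_{j-1}$. Then fix $w=\min\{1,c_1K^{-A}/3\}$. The numbers $M_j\le C\log(Kj)/(wj^\delta)$ are bounded. By Lemma~\ref{lem:walls},
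\[
F(x)=\tfrac12|x|^2+\sum_{j\ge1}W_j(x)
\]
is $1$-strongly convex and satisfies Assumption~\ref{ass:F}.

It remains to show that the constructed sequence is the trajectory of the scheme on $F$. Recall that $z_1=0$ and $|z_i-y_i|=w_i$. By induction, $\mathcal C_j$ is contained in the convex hull of
\begin{itemize}
\item the point $z_j$ and the iterates $q_k$ with $k_j<k<k_{j+1}$, and
\item the balls of radius $2(w_i+\cdots+w_{j-1})\le2(j-i)w_j$ around the iterates of the flights $i<j$.
\end{itemize}
The right side of \eqref{eq:margin} is at least $3w_j\max\{j-i,1\}$. Hence
\[
\mathcal C_j\subset\{x:\ip{e_j}{x-y_j}\ge w_j\}.
\]
So $z_j$ is the point of $\mathcal C_j$ closest to $y_j$, and $\nabla W_j(y_j)=-G_je_j$. The other iterates of flight $j$ lie in $\mathcal C_j$, where $\nabla W_j=0$. All iterates of flight $j$ lie in $\mathcal C_{j+1}$, where $\nabla W_l=0$ for every $l>j$. The gradient used in Step 2 is therefore exactly $\nabla F(q_k)$.

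By Lemma~\ref{lem:walls}, $|\nabla F(y_j)|\ge G_j\to\infty$. Hence $|y_j|\to\infty$ as well.
\end{proof}

\subsection{Convex functions on the line}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
Let $v(r)=O(\log r)$, and suppose that $E_k$ is unbounded. Let $m\to\infty$ along a subsequence on which $U:=\log E_m\to\infty$. Let $n>m$ be the first index with $E_n>e^{2U}$. For $m\le k<n$, \eqref{eq:h} gives $h_k\le C\alpha_kU=o(U)$. We may assume that $\alpha_k\gamma\lambda\le1$, and then \eqref{eq:kinetic} gives
\begin{equation}\label{eq:1d}
\varphi(p_{k+1})-\varphi(p_k)\le-F'(q_k)(q_{k+1}-q_k).
\end{equation}
Call $k\in[m,n)$ \emph{steep} if $|F'(q_k)|\ge e^{U/2}$. If $k$ is not steep, then \eqref{eq:1d} and Lemma~\ref{lem:smooth} give
\[
E_{k+1}-E_k\le Ce^{U/2}h_k^2e^{L_1h_k}\le\alpha_k^2e^U.
\]

If $k$ is steep, Lemma~\ref{lem:smooth} shows that $|F'|\ge1$ within distance $cU$ of $q_k$. On this interval $\log|F'|$ is $(L_0+L_1)$-Lipschitz. Consider a maximal run of steep indices that starts at $s$. The sign of $F'(q_k)$ is constant in the run, say positive. For every step in the run,
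\[
F(q_{k+1})-F(q_k)=\theta_kF'(q_k)(q_{k+1}-q_k),\qquad\Theta_s^{-1}\le\theta_k\le\Theta_s:=e^{C\alpha_sU}.
\]
The map $p\mapsto p-\alpha_k\gamma\varphi'(p)$ sends $(-\infty,0]$ into itself. So once the momentum is non-positive, it stays so while $F'(q_k)\ge0$. In the run, the iterates thus move first to the right and then to the left. By \eqref{eq:1d}, $\Theta_s^{-1}F+\varphi$ does not increase in the first phase, and $\Theta_sF+\varphi$ does not increase in the second. The run therefore multiplies $E_k$ by at most $\Theta_s^2$.

Suppose that the next run starts at $s'$. Since $F'$ is non-decreasing, the first run ends with a step to the left. The momentum then stays non-positive until $F'(q_k)<0$, so no index is steep before that happens. Hence the iterates travel a distance of at least $cU$ between $s$ and $s'$. This gives $\sum_{k=s}^{s'-1}\alpha_k\ge c$, and by \eqref{eq:power}, $\alpha_{s'}\le C\sum_{k=s}^{s'-1}\alpha_k^2$. Summing over all runs,
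\[
\sum_s\alpha_s\le C\alpha_m+C\sum_{k\ge m}\alpha_k^2=o(1).
\]
Altogether,
\[
E_n\le\Bigl(e^U+e^U\sum_{k\ge m}\alpha_k^2\Bigr)\prod_s\Theta_s^2=e^{U+o(U)},
\]
a contradiction. So $E_k$ is bounded, and Lemma~\ref{lem:stationary} gives convergence.

The case $\beta>1$ is the familiar overshooting of explicit schemes, compare \cite{HJK}. Let $F=\cosh$ and $X_k=|q_k|$, with $X_0$ large. Suppose that $X_k\ge2^kX_0$ and $|p_k|\le e^{2X_k/3}$, as is true for $k=0$. Since $c/X_k\le\alpha_k\le C$, the term $\alpha_k\sinh q_k$ dominates the momentum update, and $e^{X_k/2}\le|p_{k+1}|\le e^{4X_k/3}$. Hence
\[
X_{k+1}\ge\frac{cX_k^\beta}{k+1}-X_k\ge2X_k,
\]
and the induction continues.
\end{proof}

\section{Auxiliary results}\label{app:aux}
The first two lemmas are standard, compare \cite{ZJFW,Hubler,WS}.

\begin{lemma}\label{lem:smooth}
Let $F$ satisfy Assumption~\ref{ass:F}. Put $g=L_0+L_1|\nabla F|$ and $h=|y-x|$. Then, for all $x$ and $y$,
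\begin{gather*}
g(y)\le g(x)e^{L_1h},\qquad|\nabla F(x)|\le2L_1\bigl(F(x)-F_*\bigr)+L_0/L_1,\\
F(y)-F(x)-\ip{\nabla F(x)}{y-x}\le L_1^{-2}g(x)\bigl(e^{L_1h}-1-L_1h\bigr).
\end{gather*}
\end{lemma}

\begin{proof}
Cut $[x,y]$ into pieces of length $t\le1/L_1$. On each piece $g$ grows by a factor of at most $1+L_1t$, which gives the first bound. Summing the increments of $\nabla F$ gives $|\nabla F(y)-\nabla F(x)|\le g(x)(e^{L_1h}-1)/L_1$, and integration gives the last bound. Finally, a step of length $1/L_1$ along $-\nabla F(x)$ lowers $F$ by at least $|\nabla F(x)|/L_1-g(x)/(2L_1^2)$. This is at most $F(x)-F_*$, which gives the second bound.
\end{proof}

For a map $T$, write $\operatorname{lip}T(x)=\limsup_{y\to x}|T(y)-T(x)|/|y-x|$.

\begin{lemma}\label{lem:local}
Suppose that $\nabla F$ is locally Lipschitz and that $\operatorname{lip}\nabla F\le A_0+A_1|\nabla F|$ everywhere, with $A_0,A_1>0$. Then the inequality in Assumption~\ref{ass:F} holds with $L_0=2A_0$ and $L_1=2A_1$.
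\end{lemma}

\begin{proof}
Let $h=|y-x|$. Gr\"onwall's inequality along $[x,y]$ gives
\[
|\nabla F(y)-\nabla F(x)|\le\bigl(A_0+A_1|\nabla F(x)|\bigr)\frac{e^{A_1h}-1}{A_1}.
\]
The last factor is at most $2h$ when $A_1h\le1$.
\end{proof}

In a sum of $(L_0,L_1)$-smooth functions, the gradients may cancel while the curvatures add. The next lemma uses nested sets to prevent this.

\begin{lemma}\label{lem:walls}
Let $\mathcal C_1,\mathcal C_2,\ldots$ be compact convex sets with $0\in\mathcal C_1$ and $\mathcal C_j+w_j\Ball\subset\mathcal C_{j+1}$, where $w_j>0$ and $\sum_jw_j=\infty$. Let $G_0=1$ and $G_j\ge2G_{j-1}$. Define $M_j$ by $\sinh(M_jw_j)=G_j/G_{j-1}$ and $W_j$ by \eqref{eq:wall}, and suppose that $M=\sup_jM_j<\infty$. Then $F(x)=\frac12|x|^2+\sum_{j\ge1}W_j(x)$ is $1$-strongly convex and satisfies Assumption~\ref{ass:F}. Moreover, $|\nabla F|\ge|\nabla W_j|$ for every $j$.
\end{lemma}

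\begin{proof}
Each $W_j$ is a convex non-decreasing function of a convex function, so it is convex. Every ball lies in $\mathcal C_j$ for large $j$, so the sum is locally finite. Hence $F$ is $1$-strongly convex and coercive.

Let $\pi_j$ be the projection onto $\mathcal C_j$, and put $\mathcal C_0=\{0\}$. We have $\nabla W_j(x)=T_j(x-\pi_jx)$, where $T_j(0)=0$ and
\[
T_j(y)=G_{j-1}\sinh\bigl(M_j\min\{|y|,w_j\}\bigr)\frac y{|y|}.
\]
For $0\le i<j$ we have $\pi_ix\in\mathcal C_j$, and therefore
\[
\ip{x-\pi_jx}{x-\pi_ix}=|x-\pi_jx|^2+\ip{x-\pi_jx}{\pi_jx-\pi_ix}\ge0.
\]
The vectors $x,\nabla W_1(x),\nabla W_2(x),\ldots$ thus have non-negative pairwise inner products. This gives $|\nabla F|\ge|\nabla W_j|$.

The map $T_j$ is Lipschitz. Its radial and tangential derivatives at $y$ are bounded by
\[
M_jG_{j-1}\cosh\bigl(M_j\min\{|y|,w_j\}\bigr)\le M\bigl(G_{j-1}+|T_j(y)|\bigr).
\]
Since $\mathrm{id}-\pi_j$ is $1$-Lipschitz, we obtain $\operatorname{lip}\nabla W_j\le M(G_{j-1}+|\nabla W_j|)$. In the interior of $\mathcal C_j$, the left side vanishes.

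Fix $x$. If $x$ is interior to $\mathcal C_1$, then $\operatorname{lip}\nabla F(x)=1$. Otherwise, let $n$ be the largest index for which $x$ is not interior to $\mathcal C_n$. For $1\le i<n$ we have $\dist(x,\mathcal C_i)\ge w_i$, so $|\nabla W_i(x)|=G_i$. In particular, $G_{n-1}\le1+|\nabla F(x)|$. Since $\sum_{i=0}^{n-1}G_i\le2G_{n-1}$,
\[
\operatorname{lip}\nabla F(x)\le1+M\bigl(4G_{n-1}+|\nabla W_n(x)|\bigr)\le1+4M+5M|\nabla F(x)|.
\]
Lemma~\ref{lem:local} completes the proof.
\end{proof}

\end{document}
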